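# A Short Proof of the Local Maximum Theorem for ICA Under the One-Bit-Matching Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Chen and Amari proved that a signed permutation matrix is a local maximum of the simplified ICA objective $J(\mathbf R)=\sum_{i,j}k_{ij}r_{ij}^4$ over the orthonormal matrices whenever the weights $k_{ij}$ at its nonzero positions are positive. We prove this theorem, for an arbitrary real weight matrix, by summing one inequality over the entries. The proof uses no derivatives, Lagrange multipliers or convexity. It also shows that the maximum is strict and gives an explicit neighborhood. A separate elementary identity shows that, under the one-bit-matching condition, no other signed permutation matrix is a local maximum.

## 1 Introduction

Independent component analysis (ICA) seeks to recover independent non-Gaussian sources $\mathbf s\in\mathbb R^n$ from a mixture $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is an unknown invertible matrix. One applies a demixing matrix $\mathbf W$ and obtains

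$$\mathbf y=\mathbf W\mathbf x=\mathbf R\mathbf s,\qquad \mathbf R=\mathbf W\mathbf A. \tag{1}$$

After whitening, $\mathbf R$ is orthonormal. The sources are then recovered exactly when $\mathbf R$ is a *signed permutation matrix*, that is, a permutation matrix up to the signs of its entries [1]. Such a matrix is called a feasible solution.

The minimum mutual information approach selects $\mathbf W$ with the help of a model density for each output. The one-bit-matching conjecture [2] asserts that it suffices for the kurtosis signs of the model densities to match those of the sources one to one. Liu, Chiu & Xu [3] derived a simplified objective function and proved that, under this condition, its global maxima are feasible. Ma, Liu & Xu [4] extended this to all local maxima for two sources, and Xu [5] studied the local optima through convex-concave programming on a polyhedral set. For any number of sources, Ma, Chen & Amari [6] proved that every feasible solution that pairs sources and models of equal kurtosis sign is a local maximum. Their proof introduces $n(n+1)/2$ Lagrange multipliers, computes a Hessian in $n^2$ variables, and applies the second-order sufficiency theorem for constrained optimization.

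The shortest route to this theorem that we know in the literature has two steps. The first is to keep only the constraint that each row is a unit vector, as Wei [7] does for symmetric FastICA. The second is to invoke a local optimality theorem on the sphere. Hyvärinen & Oja [8] obtain such a theorem from a second-order expansion, and Belkin, Rademacher & Voss [9] obtain one from convexity and derivatives in the squared coordinates. When all weights equal one, the classical bound $\sum_j r_{ij}^4\le\sum_j r_{ij}^2=1$, familiar from blind deconvolution [10], is enough by itself. In that unweighted case the signed permutation matrices are known to be the only local maxima; see Jin [11], who credits the first proof to Boumal.

In this paper, we observe that the classical bound holds locally with arbitrary weights, provided that each row is compared with its own positive weight. The use of rows and squared entries is taken from the works above. Our contribution is to replace the local optimality theorem by a comparison of single terms, so that the whole proof takes a few lines and cites nothing.

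Section 2 sets up the objective function and records a lemma that is needed only for the supplementary Theorem 3. Section 3 gives the proofs, and Section 4 concludes.

## 2 The Objective Function and a Lemma

Suppose that the signals are whitened, that only skewness and kurtosis are retained, and that the model densities have zero skewness. The objective function of [3, 6] is then

$$J(\mathbf R)=\sum_{i=1}^n\sum_{j=1}^n k_{ij}r_{ij}^4,\qquad \mathbf R\mathbf R^T=\mathbf I. \tag{2}$$

In ICA, $k_{ij}=k_i^m\nu_j^s$, where $\nu_j^s$ is the kurtosis of the $j$-th source and $k_i^m$ has the sign of the kurtosis of the $i$-th model density. After reordering, the one-bit-matching condition says that for some $0\le p\le n$,

$$k_i^m,\ \nu_i^s>0\quad (i\le p),\qquad k_i^m,\ \nu_i^s<0\quad (i>p). \tag{3}$$

We assume this special form only in Remarks 2 and 3. Elsewhere $\mathbf K=(k_{ij})$ is any real $n\times n$ matrix.

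Throughout, $\mathbf R^*$ is a signed permutation matrix whose nonzero entry in row $i$ lies in column $\pi(i)$. We write

$$a_i=k_{i\pi(i)},\qquad\text{so that}\qquad J(\mathbf R^*)=\sum_i a_i .$$

The following lemma is not used in Theorems 1 and 2.

**Lemma 1.** *For an orthonormal matrix $\mathbf R$, put $w_i=a_i(1+r_{i\pi(i)}^2)$ and $B_{il}(\mathbf R)=\tfrac12(w_i+w_l)-k_{i\pi(l)}r_{i\pi(l)}^2$. Then*

$$J(\mathbf R^*)-J(\mathbf R)=\sum_{i\ne l}B_{il}(\mathbf R)\,r_{i\pi(l)}^2, \tag{4}$$

*where the sum is over ordered pairs.*

**Proof:** Let $S=\sum_i a_i(1-r_{i\pi(i)}^4)=\sum_i w_i(1-r_{i\pi(i)}^2)$. The rows of $\mathbf R$ are unit vectors, so $S=\sum_{i\ne l}w_i r_{i\pi(l)}^2$. The columns are unit vectors, so also $S=\sum_{i\ne l}w_l r_{i\pi(l)}^2$. Substitute the average of these two expressions into $J(\mathbf R^*)-J(\mathbf R)=S-\sum_{i\ne l}k_{i\pi(l)}r_{i\pi(l)}^4$. ∎

## 3 The Main Results

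We begin with the main theorem of [6], adding strictness and an explicit neighborhood.

**Theorem 1.** *If $a_i>0$ for all $i$, then $\mathbf R^*$ is a strict local maximum of $J$. More precisely, put $\rho=(\min_i a_i/\max_{i,j}k_{ij})^{1/2}\in(0,1]$. Then $J(\mathbf R)<J(\mathbf R^*)$ for every orthonormal $\mathbf R\ne\mathbf R^*$ with $\max_{i,j}|r_{ij}-r_{ij}^*|<\rho$.*

**Proof:** For all $i$ and $j$,

$$k_{ij}r_{ij}^2\le a_i. \tag{5}$$

For $j=\pi(i)$ this holds because $r_{ij}^2\le1$. For $j\ne\pi(i)$ it holds strictly, because $|r_{ij}|<\rho$. Multiplying (5) by $r_{ij}^2$ and summing gives

$$J(\mathbf R)\le\sum_i a_i\sum_j r_{ij}^2=\sum_i a_i=J(\mathbf R^*). \tag{6}$$

Equality would force $r_{ij}=0$ for all $j\ne\pi(i)$. Then $r_{i\pi(i)}=\pm1$, and $\rho\le1$ would give $\mathbf R=\mathbf R^*$. ∎

**Remark 1.** The proof uses only that the rows of $\mathbf R$ are unit vectors. The conclusion therefore holds among all matrices with unit rows, orthogonal or not. No sign condition is placed on the weights $k_{ij}$ with $j\ne\pi(i)$.

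The second theorem of [6] follows at once.

**Theorem 2.** *If $a_i<0$ for all $i$, then $\mathbf R^*$ is a strict local minimum of $J$.*

**Proof:** Apply Theorem 1 to $-\mathbf K$. ∎

**Remark 2.** Under (3), we have $a_i>0$ exactly when $i$ and $\pi(i)$ are both at most $p$ or both greater than $p$. Counting signs, Theorem 1 thus supplies $2^n\,p!\,(n-p)!$ feasible strict local maxima. Theorem 2 applies exactly when $\pi$ interchanges $\{1,\dots,p\}$ and $\{p+1,\dots,n\}$, which requires $n=2p$. These are the existence statements of [6].

Saddle points are also discussed in [6]. They can be treated without a Hessian by means of Lemma 1. The resulting pairwise condition has the same form as the stability condition of Cardoso & Laheld [12], and we do not claim the condition itself as new.

**Theorem 3.** *(i) If $a_i+a_l>0$ for all $i\ne l$, then there is $c>0$ such that*

$$J(\mathbf R^*)-J(\mathbf R)\ge\tfrac c2\|\mathbf R-\mathbf R^*\|_F^2$$

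*for all orthonormal $\mathbf R$ sufficiently close to $\mathbf R^*$, where $\|\cdot\|_F$ is the Frobenius norm.*

*(ii) If $a_i+a_l<0$ for some $i\ne l$, then $\mathbf R^*$ is not a local maximum of $J$.*

**Proof:** Each $B_{il}$ with $i\ne l$ is continuous, and $B_{il}(\mathbf R^*)=a_i+a_l$.

(i) Choose $c>0$ smaller than all the sums $a_i+a_l$ with $i\neq l$. Near $\mathbf R^*$, we have $B_{il}(\mathbf R)\ge c$ for $i\ne l$, and $r_{i\pi(i)}$ has the sign of $r^*_{i\pi(i)}$. Hence (4) gives

$$J(\mathbf R^*)-J(\mathbf R)\ge c\sum_i\bigl(1-r_{i\pi(i)}^2\bigr)\ge c\sum_i\bigl(1-|r_{i\pi(i)}|\bigr)=\tfrac c2\|\mathbf R-\mathbf R^*\|_F^2 .$$

(ii) Obtain $\mathbf R$ by rotating rows $i$ and $l$ of $\mathbf R^*$ through an angle $\theta$. The right side of (4) reduces to $(B_{il}(\mathbf R)+B_{li}(\mathbf R))\sin^2\theta$, which is negative for all small $\theta\ne0$. ∎

**Remark 3.** By (4), $J(\mathbf R)-J(\mathbf R^*)=O(\|\mathbf R-\mathbf R^*\|_F^2)$, so $\mathbf R^*$ is always a stationary point. If two of the $a_i$ are positive and two are negative, then Theorem 3(ii), applied to $\mathbf K$ and to $-\mathbf K$, shows that $\mathbf R^*$ is a saddle point, as stated in [6].

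Under (3), no $a_i$ vanishes, and $\pi$ moves as many indices out of $\{1,\dots,p\}$ as into it. So if one $a_i$ is negative, at least two are, and Theorem 3(ii) applies. The matrices counted in Remark 2 are therefore the only feasible local maxima.

## 4 Conclusion

The local maximum theorem of Ma, Chen and Amari follows by summing the inequality $k_{ij}r_{ij}^4\le a_ir_{ij}^2$, which holds near a signed permutation matrix whose weights $a_i$ are positive. Their local minimum theorem follows by a change of sign, and their saddle point statement follows from the identity (4). As in [6], these results concern the feasible solutions. We make no claim about local maxima of $J$ at matrices that are not signed permutations.
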